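# Self-Consistency Rewards Can Break the Convergence of Energy-Guided Test-Time Scaling: Exact Worst Cases in the Many-Candidate Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-Guided Test-Time Scaling (ETS) converges to the optimal RL policy when the reward is fixed. As implemented, however, it rewards agreement with a majority vote over cached rollouts, and this vote can change during generation. We determine how much of the guarantee survives as the number of candidates tends to infinity. We assume finitely many answers, with the correct one strictly the most likely.

For every nondegenerate answer distribution and every number of guidance steps $I\ge2$, we find the worst-case accuracy up to an additive $1/\kappa$, where $\kappa=e^{1/\lambda}$ and $\lambda$ is the KL coefficient. It is always below the accuracy of the RL optimum. It is at most $1/\kappa$ whenever the base accuracy is at most $(I-1)/(2I-1)$.

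Over all $I$ and all models with $m$ wrong answers, the worst case is exactly $(m+\kappa)^{-m\kappa/(m+\kappa-1)}$. An adversary choosing the rewarded answer at each step has the same worst case. Without the cache the value is $1/\binom{m+\kappa}{m}$, which is strictly larger for $m\ge2$. Freezing the first vote restores convergence, and no sample-based use of ETS's rollouts has a better worst-case voting exponent.

## 1 Introduction

KL-regularized Reinforcement Learning (RL) has a closed-form optimal policy, so alignment can in principle be carried out by sampling alone. ETS (Li et al., 2026) does this in $I$ guidance steps. Each step draws $M$ candidate blocks, scores each with $K$ rollouts, and keeps one. For a fixed reward, its output converges to the RL optimum as $M$ and $K$ grow.

To run without a verifier, ETS rewards the rollouts that agree with a consensus answer. The consensus is recomputed at every step from a cache of all answers seen so far. Li et al. (2026, Appendix B.3) justify this with their Theorem 2: if the correct answer is the unique mode, an i.i.d. majority vote errs with exponentially small probability.

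That theorem is correct, but cached votes are not i.i.d. After the first step, they all descend from a single block. This leads to our question: *when the reference model's most likely answer is correct, what accuracy can ETS guarantee with unlimited samples?*

A small example shows the difficulty. Suppose the first block picks one of six approaches. Each approach ends in the correct answer with probability $0.4$ and in its own wrong answer otherwise. The correct answer is then four times as likely as any rival, and a majority vote over 50 samples is right more than 96% of the time. ETS, at hyperparameters used by Li et al., is right less than 9% of the time (Section 6). Once it commits to an approach, that approach's wrong answer takes over the cache, and the guidance enforces it.

We determine how far this effect can go as $M\to\infty$. Theorem 1 gives the worst case for each answer distribution and each $I$, up to $e^{-1/\lambda}$. This gap is below $5\times10^{-5}$ at the value $\lambda=0.1$ used in practice. Theorem 2 gives the exact worst case for every $\lambda$ when only the number of answers is fixed. It shows that the cache, which was introduced to stabilize the vote, makes this worst case strictly worse when there are at least three answers. Its proof solves a control problem for martingales on the simplex.

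Finally, we identify the best possible replacement for the voting guarantee. A run contains $IMK$ votes, but its worst-case effective sample size is $M$. Using only the first step's votes attains this limit.

## 2 Related Work

**Guided Sampling.** Rohatgi et al. (2025), Zhu and Lu (2026), and Golowich et al. (2026) analyze backtracking and particle methods with imperfect value functions. Like Proposition 3 of Li et al. (2026), these results fix the terminal reward. In our setting the values become exact, and the error arises because the trajectory changes the reward.

**Self-Consistency.** Self-consistency decoding is due to Wang et al. (2023). Exponential error bounds for independent votes go back to Chernoff (1952); see Cordero-Encinar and Duncan (2025) for language models. Voting can hurt when the modal answer is wrong (Bahuguna, 2026), and training on majority labels can collapse (Shafayat et al., 2025). Our failures occur with a correct mode and a fixed model.

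The closest observation we know is by Mo et al. (2026). In a study of early exit, they point out that probes of a single trajectory are dependent and can be wrong together. Iwase et al. (2026) use regeneration from prefixes to weight votes. These works do not give worst-case bounds for a vote that steers the trajectory it is sampled from.

**Martingale Methods.** We use Doob's $h$-transform, Ville's maximal inequality, and the special-function method of Burkholder (1984). The construction in Theorem 1 splits a belief just past a decision threshold, as in Bayesian persuasion (Kamenica and Gentzkow, 2011). Aldous and Shkolnikov (2013) study level crossings for the same kind of martingale, the winning probabilities of several contestants.

## 3 Background

**Generation Framework.** Fix a query. A *model* is a finite Markov chain $x_0,x_1,\dots,x_I$ with kernel $p_{\rm ref}$, indexed by guidance step. The state $x_0$ is fixed and fully masked, and $x_I$ is a complete response with an extracted answer. This covers autoregressive and masked diffusion decoding. All our constructions are autoregressive, with block $i$ recording the state $x_i$.

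Let $V_c(x)$ be the probability that the reference model, started at $x$, ends with answer $c$. There is a correct answer $\star$ and there are $m\ge1$ wrong answers $b=1,\dots,m$. Write
$$p=V_\star(x_0),\qquad q_b=V_b(x_0)>0,\qquad \Delta_b=p-q_b,\qquad z=\frac{1-p}{p}.$$
As in Theorem 2 of Li et al., **we assume throughout that $p>q_{\max}:=\max_b q_b$.**

**RL Target.** Fix $\lambda>0$ and put $\kappa=e^{1/\lambda}$ and $\theta=\kappa-1$. With reward 1 for $\star$ and 0 otherwise, the optimal policy multiplies the probability of each correct response by $\kappa$ and renormalizes. Its accuracy is
$$\mathrm{Acc}^\star=\frac{\kappa}{\kappa+z}.$$

**ETS with Self-Consistency.** We study the following procedure.

> **Algorithm 1** (Li et al., 2026, Algorithm 1 and Appendix B.3). For $i=1,\dots,I$:
> 1. Draw $M$ candidates from $p_{\rm ref}(\cdot\mid x_{i-1})$ and $K$ completions of each. Their $MK$ answers are the votes of step $i$.
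> 2. Compute a consensus answer $c_i$.
> 3. Let $f_n(c)$ be the fraction of candidate $n$'s completions with answer $c$. Take candidate $n$ as $x_i$ with probability proportional to $1+\theta f_n(c_i)$.

At step $I$, the $K$ completions are copies of the candidate.

A *weighted rule* gives each vote of step $j$ a fixed weight $\omega_j\ge0$, with $\omega_1=1$, and takes $c_i$ to be the leader over steps $1,\dots,i$. Put $\omega=\omega_2+\dots+\omega_I$. We single out three rules.

- The **cached rule** of Li et al. has all weights equal to 1, so $\omega=I-1$.
- The **frozen rule** has $\omega=0$.
- The **fresh rule** has no cache and counts only the votes of step $i$.

Ties may be broken arbitrarily.

## 4 The Limiting Distribution

In this section we remove all Monte Carlo error and measure the bias that remains.

### 4.1 Transition Under a Moving Consensus

Call a process $(c_1,x_1,\dots,c_I,x_I)$ a *guided run* if, given $(c_1,x_1,\dots,c_i)$, the state $x_i$ has law
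$$p_{\rm ref}(x_i\mid x_{i-1})\,\frac{1+\theta V_{c_i}(x_i)}{1+\theta V_{c_i}(x_{i-1})}.\tag{1}$$
The answer $c_i$ may be any randomized function of the past. If $c_i=\star$ for all $i$, the factors telescope and $x_I$ follows the RL optimum.

**Proposition 1.** *Fix the model, $\lambda$ and the rule. Let $M\to\infty$, with $K\ge1$ depending on $M$ arbitrarily. Every limit point of the law of Algorithm 1 is a guided run. In it, $c_i$ maximizes $\sum_{j\le i}\omega_jV_c(x_{j-1})$ under a weighted rule, and maximizes $V_c(x_{i-1})$ under the fresh rule.*

The *worst-case accuracy* over a class of models is the infimum, over that class, of $\liminf_{M\to\infty}\mathbb P(\text{Algorithm 1 answers }\star)$. None of our constructions relies on tie-breaking.

### 4.2 Sampling Error Analysis

**Theorem 1.** *Fix $I\ge2$, $\lambda>0$ and the answer distribution $(p,q_1,\dots,q_m)$. For a weighted rule let*
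$$B=\sum_{b=1}^m\frac{q_b}{p}\cdot\frac{(\omega-\Delta_b)_+}{\omega+\Delta_b},$$
*and for the fresh rule let $B=z$. The worst-case accuracy $\mathrm{Acc}_{\min}$ over models with this answer distribution satisfies*
$$(1-B)_+\;\le\;\frac{\mathrm{Acc}_{\min}}{\mathrm{Acc}^\star}\;\le\;(1-B)_++\frac{\min(1,B)}{\kappa}.$$

For an i.i.d. vote, spreading the wrong mass over many answers makes the problem easier. For ETS it gives little protection. Under the cached rule, $B$ tends to the total odds of error $z$ as $I$ grows, whatever the margins are.

**Corollary 1.** *In the setting of Theorem 1:*

1. *A weighted rule converges to the RL optimum on every model if and only if $\omega\le p-q_{\max}$. The cached rule never meets this condition.*
2. *Under the cached rule, $\mathrm{Acc}_{\min}\le e^{-1/\lambda}$ whenever $p\le(I-1)/(2I-1)$.*

For the recommended values $I=4$ and $I=8$, the thresholds in the second part are $3/7$ and $7/15$.

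### 4.3 Reachable Distributions

ETS does inherit the RL optimum's largest likelihood ratio. For large $I$ and small $\lambda$, this is the only constraint on its answers.

**Proposition 2.** *Under the cached rule, every limiting output law is at most $\frac{\kappa}{1+\theta p}\,p_{\rm ref}\le p_{\rm ref}/p$ pointwise.*

*Conversely, fix the answer distribution, and let $\mu$ be any distribution on answers with $\mu(b)\le q_b/p$ for all wrong $b$. For every $\epsilon>0$, all sufficiently large $I$ and all sufficiently small $\lambda$, some model has limiting answer law within $\epsilon$ of $\mu$ in total variation.*

**Remark 1.** A softer memoryless reward cannot remove the harm. Consider any guidance whose behavior from a state depends only on the chain below that state, and not on the names of the answers. If it changes the answer law on some chain, it lowers the probability of some answer from $v$ to $v'<v$. Declare that answer correct. Add a first step that chooses uniformly among more than $1/v$ copies of the chain, with distinct wrong answers in each copy. The correct answer is now the unique mode, and guidance lowers the accuracy from $v$ to $v'$.

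## 5 Answer Caching

Theorem 1 does not resolve accuracies below $1/\kappa$. At that scale the consensus can pass between several wrong answers, and each change further suppresses the correct one. We now compute the full effect.

### 5.1 The Exact Worst Case

**Theorem 2.** *Fix $m\ge1$ and $\lambda>0$. Over all $I$ and all models with $m$ wrong answers and $p>q_{\max}$, the worst-case accuracies of the cached and fresh rules are*
$$\mathrm{Acc}_{\rm cached}=(m+\kappa)^{-\frac{m\kappa}{m+\kappa-1}},\qquad\qquad \mathrm{Acc}_{\rm fresh}=\prod_{k=1}^m\frac{k}{k+\kappa}.$$
*Every guided run on such a model has accuracy at least $\mathrm{Acc}_{\rm cached}$, however the answers $c_i$ are chosen.*

*For $m\ge2$ we have $\mathrm{Acc}_{\rm cached}<\mathrm{Acc}_{\rm fresh}$, and $\mathrm{Acc}_{\rm fresh}/\mathrm{Acc}_{\rm cached}\to m!$ as $\lambda\to0$.*

In the worst case, then, the cached vote is exactly as harmful as an adversary who picks the rewarded answer at each step.

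The gap between the two rules comes from stale votes. The fresh rule rewards a wrong answer only while it is at least as likely as the correct one. The cache can keep rewarding wrong answers in rotation long after the correct answer has become the most likely continuation.

**Remark 2.** The models approaching these values have small margins, and for the cached rule they have large $I$. Fixed margins and fixed $I$ are covered by Theorem 1. The proof also gives bounds for each answer distribution. For example, the fresh rule has limiting accuracy at least $\Gamma(z+1)\Gamma(\kappa+1)/\Gamma(z+\kappa+1)$, whatever the number of answers.

### 5.2 The Best Possible Vote

Consider any procedure that draws samples as in Algorithm 1, chooses the surviving candidates by any rule, and finally names an answer. Its decisions may depend on all the samples, but it has no access to the model's probabilities.

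**Proposition 3.** *Fix the answer distribution and let $\rho=1-(\sqrt p-\sqrt{q_{\max}})^2$. Over models with this distribution up to relabeling, every such procedure has worst-case error at least $\rho^{M+o(M)}$, uniformly in $I$ and $K$.*

*The frozen consensus errs with probability at most $m\rho^M$. Consequently, ETS with the frozen rule is within total variation $m\rho^M$ of ETS with the true reward.*

The exponent is the classical one for $M$ independent votes. Neither more rollouts nor more guidance steps can improve it in the worst case.

## 6 An Example at Practical Budgets

We return to the model from the introduction. Step 1 picks one of six approaches uniformly, and steps $2,\dots,I-1$ are deterministic. Under approach $b$, step $I$ outputs $\star$ with probability $0.4$ and $b$ otherwise. Thus $p=0.4$ and $q_{\max}=0.1$.

**Proposition 4.** *For this model, all $M,K\ge1$, $I\ge4$ and $\lambda>0$, ETS with the cached rule has accuracy at most*
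$$\exp\!\Big(-\frac{M(I-3)^2}{50\,I}\Big)+0.4^M+\frac2\kappa .$$
*For $M=15$, $K=3$, $I=8$ and $\lambda=0.1$, its accuracy is below $0.09$.*

These are the settings Li et al. use for Qwen3-1.7B on MATH500 and GSM8K. By comparison, a vote over 50 independent responses errs with probability at most $6\cdot0.9^{50}<0.04$. On this model, the probability that the final cached vote is *right* decays exponentially in $IM$.

## 7 Conclusion

The convergence guarantee of ETS does not extend to its self-consistency reward, even when the modal answer is correct. We found the worst case in the many-candidate limit, with and without the cache, and showed that freezing the first vote is an optimal repair in terms of the error exponent.

These worst-case results do not dispute the reported benchmark gains. A moving consensus may help when the modal answer is wrong, a case we have not studied. The exact worst case at finite $M$ also remains open.

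## References

Aldous, D. and Shkolnikov, M. Fluctuations of martingales and winning probabilities of game contestants. *Electronic Journal of Probability*, 2013.

Bahuguna, U. When self-consistency backfires: Majority vote hurts the majority of hard science problems for small LLMs. arXiv:2608.11403, 2026.

Burkholder, D. L. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 1952.

Cordero-Encinar, P. and Duncan, A. B. Certified self-consistency: Statistical guarantees and test-time training for reliable reasoning in LLMs. arXiv preprint, 2025.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

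Iwase, N., Ichihara, Y., Quamar, M. A., and Komiyama, J. Reliable chain-of-thought via prefix consistency. arXiv:2605.07654, 2026.

Kamenica, E. and Gentzkow, M. Bayesian persuasion. *American Economic Review*, 2011.

Li, X., Zhang, J., Yi, M., Li, Y., Wang, L., Wang, Y., and Fan, J. ETS: Energy-guided test-time scaling for training-free RL alignment. *ICML*, 2026. arXiv:2601.21484.

Mo, Y., Zhao, D., and Geng, H. Stable answers, unfinished reasoning: Why self-consensus is not a safe early-exit signal. arXiv:2609.09989, 2026.

Rohatgi, D. et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv preprint, 2025.

Shafayat, S. et al. Can large reasoning models self-train? arXiv preprint, 2025.

Wang, X. et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

Zhu, Y. and Lu, Y. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

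## A Proofs

### A.1 Proof of Proposition 1

Condition on everything before step $i$. The $M$ pairs $(y_n,f_n)$ of candidates and vote fractions are i.i.d., with $0\le f_n\le1$ and $\mathbb E[f_n(c)\mid y_n]=V_c(y_n)$. By Chebyshev's inequality, for every answer $c$ and state $y$,
$$\frac1M\sum_nf_n(c)\to V_c(x_{i-1}),\qquad \frac1M\sum_n\mathbf 1[y_n=y]\,(1+\theta f_n(c))\to p_{\rm ref}(y\mid x_{i-1})(1+\theta V_c(y))$$
in probability, uniformly in $K$ and in the past. There are finitely many pairs $(c,y)$, so the convergence is simultaneous.

By the first limit and finiteness of the state space, $c_i$ is a maximizer of the stated form with probability tending to 1. By the second, the law of $x_i$ given all samples through step $i$ and given $c_i$ approaches (1) in probability. Both properties pass to every limit point. ∎

### A.2 Two Lemmas on Guided Runs

Given a guided run, define $\mathbb P^\star$ by keeping the conditional laws of the $c_i$ and drawing $x_i$ from
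$$p_{\rm ref}(x_i\mid x_{i-1})\,V_\star(x_i)/V_\star(x_{i-1}).$$
Under $\mathbb P^\star$ we always have $V_\star(x_i)>0$. We can therefore define the odds vector $Z^i\in\mathbb R_+^m$ by $Z^i_b=V_b(x_i)/V_\star(x_i)$. It satisfies $Z^0_b=q_b/p<1$ and $Z^I=0$.

For $Z\in\mathbb R_+^m$ write $|Z|=\sum_bZ_b$ and
$$D_\star(Z)=\kappa+|Z|,\qquad D_b(Z)=1+|Z|+\theta Z_b.$$

**Lemma 1.** *We have $\mathbb E^\star[Z^i\mid c_1,x_1,\dots,c_i]\le Z^{i-1}$ coordinatewise. The accuracy of the run is $\mathbb E^\star[R_I]$, where*
$$R_i=\prod_{j=1}^i\frac{D_{c_j}(Z^j)}{D_{c_j}(Z^{j-1})}.$$

*Proof.* The conditional mean of $Z^i_b$ is
$$\sum_{y:\,V_\star(y)>0}p_{\rm ref}(y\mid x_{i-1})\frac{V_b(y)}{V_\star(x_{i-1})}\le Z_b^{i-1}.$$
Since $1/V_\star=1+|Z|$, we have $(1+\theta V_c)/V_\star=D_c(Z)$ for every answer $c$. Hence $R_I$ is the likelihood ratio of the guided run to $\mathbb P^\star$ on paths ending in $\star$. These paths are exactly the support of $\mathbb P^\star$. ∎

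Below, "nonincreasing" means nonincreasing in each coordinate.

**Lemma 2.** *Let $W:\mathbb R_+^m\to(0,\infty)$ satisfy $W(0)=1$. Suppose that for every possible value $(Z,c)$ of $(Z^{i-1},c_i)$ there is a convex nonincreasing function $f\le D_cW$ on $\mathbb R_+^m$ with equality at $Z$. Then the accuracy is at least $W(Z^0)$.*

*Proof.* Condition on $(c_1,x_1,\dots,c_i)$. By Jensen's inequality and Lemma 1,
$$\mathbb E^\star[(D_cW)(Z^i)]\ge f(\mathbb E^\star Z^i)\ge f(Z^{i-1})=(D_cW)(Z^{i-1}).$$
So $R_iW(Z^i)$ is a submartingale. It starts at $W(Z^0)$ and ends at $R_I$. ∎

### A.3 Proof of Theorem 1 and Its Consequences

For a weighted rule, put $\zeta_b=(\omega+\Delta_b)/(\omega-\Delta_b)$ if $\omega>\Delta_b$, and $\zeta_b=\infty$ otherwise. For the fresh rule put $\zeta_b=1$. Then $B=\sum_bB_b$ with $B_b=q_b/(p\zeta_b)$.

**Lower bound.** Take a limit point as in Proposition 1 and work under $\mathbb P^\star$. We claim that if some $c_i$ equals $b$, then $\max_jZ^j_b\ge\zeta_b$. This is immediate for the fresh rule.

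For a weighted rule, $c_i=b$ implies
$$\sum_{j=2}^i\omega_j\,(V_b-V_\star)(x_{j-1})\ge\Delta_b.\tag{2}$$
Since $V_b-V_\star<1$, this requires $\omega>\Delta_b$. It also requires a visited state with $V_b-V_\star\ge\Delta_b/\omega$. At that state,
$$\frac{Z_b-1}{Z_b+1}\ge\frac{Z_b-1}{1+|Z|}\ge\frac{\Delta_b}\omega,$$
which gives $Z_b\ge\zeta_b$.

By Ville's inequality for the nonnegative supermartingale $Z_b^i$, answer $b$ is ever the consensus with probability at most $B_b$. So with probability at least $1-B$, every $c_i$ equals $\star$. On that event $R_I=\kappa/(\kappa+z)=\mathrm{Acc}^\star$, and Lemma 1 gives the bound.

**Upper bound.** For $\epsilon\in(0,1)$ put $t_b=(1-\epsilon)B_b/\max(1,B)$ and $t=\sum_bt_b$. Build the following model.

- With probability $pt_b+q_b$, step 1 moves to a state $s_b$. From $s_b$ the answer is $\star$ or $b$, in the proportion $pt_b:q_b$.
- With the remaining probability $p(1-t)$, step 1 moves to a state $s_\star$, from which the answer is $\star$.
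- Steps $2,\dots,I-1$ are deterministic, and step $I$ draws the answer.

This model has the required answer distribution. We have $c_1=\star$ and $\mathbb P^\star(x_1=s_b)=t_b$. Through $s_\star$, we get $R_I=\mathrm{Acc}^\star$.

If $t_b>0$, the odds at $s_b$ are $Z_b=q_b/(pt_b)>\zeta_b$. So $b$ strictly beats $\star$ in the final tally, and $\star$ beats every other answer. Hence $c_I=b$ and
$$R_I=\frac{\kappa+Z_b}{\kappa+z}\cdot\frac1{1+\kappa Z_b}\le\frac1{\kappa+z}=\frac{\mathrm{Acc}^\star}{\kappa}.$$
The accuracy is therefore at most $\mathrm{Acc}^\star(1-t+t/\kappa)$. As $\epsilon\to0$, we have $t\to\min(1,B)$. ∎

**Proof of Corollary 1.** If $\omega>p-q_{\max}$, then $B>0$ and Theorem 1 gives $\mathrm{Acc}_{\min}<\mathrm{Acc}^\star$. This applies to the cached rule, because $\omega\ge1$.

If $\omega\le p-q_{\max}$, then (2) can hold only after a state with $V_b=1$. From such a state the kernel (1) does not depend on $c_i$. Every limit point therefore follows the RL optimum.

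For the second part, $\Delta_b\le p$ gives $B\ge z(I-1-p)/(I-1+p)$. This is at least 1 when $p\le(I-1)/(2I-1)$. ∎

**Proof of Proposition 2.** The answer $c_i$ leads the tally before $V(x_i)$ is added, and $c_{i+1}$ leads afterwards. Hence $V_{c_{i+1}}(x_i)\ge V_{c_i}(x_i)$. The product of the tilting factors in (1) is then
$$\frac{1+\theta V_{c_I}(x_I)}{1+\theta p}\prod_{i<I}\frac{1+\theta V_{c_i}(x_i)}{1+\theta V_{c_{i+1}}(x_i)}\le\frac\kappa{1+\theta p}\le\frac1p.$$
Summing over histories proves the first claim.

For the converse, use the model above with $t_b=(1-\epsilon')\mu(b)$ for a small $\epsilon'>0$. At $s_b$, answer $b$ is strictly more likely than $\star$, so $c_I=b$ for large $I$. The output from $s_b$ is then $b$ with probability at least $\kappa/(\kappa+1)$. The run enters $s_b$ with probability $(q_b+\kappa pt_b)/(1+\theta p)$, which tends to $t_b$ as $\lambda\to0$. ∎

### A.4 Proof of Theorem 2

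For $Z\in\mathbb R_+^m$ and $t\ge0$ define
$$S_t=\sum_b\min(Z_b,t),\qquad L(t)=1+\theta t+S_t,\qquad N(t)=\#\{b:Z_b>t\}.$$
For $\tau\in\{0,1\}$ put
$$u_\tau(Z)=\kappa\theta\int_\tau^\infty\Big(\frac1{L(t)}-\frac1{1+\theta t}\Big)dt.$$
Since $L(t)$ is positive, concave and nondecreasing in $Z$, the function $u_\tau$ is convex and nonincreasing.

We have $N=L'-\theta$ almost everywhere, and $L(t)/(1+\theta t)\to1$ as $t\to\infty$. Integrating gives
$$\exp\Big(-\kappa\int_\tau^\infty\frac{N(t)}{L(t)}dt\Big)=\Big(\frac{L(\tau)}{1+\theta\tau}\Big)^{\kappa}e^{u_\tau(Z)}.\tag{3}$$
Differentiating under the integral and using $L(t)\le1+|Z|+\theta t$ gives
$$\partial_bu_\tau=-\kappa\theta\int_{\max(\tau,Z_b)}^\infty\frac{dt}{L(t)^2}\;\le\;-\frac{\kappa}{1+|Z|+\theta\max(\tau,Z_b)}.\tag{4}$$
Equality holds exactly when no coordinate of $Z$ exceeds $\max(\tau,Z_b)$. Formula (4) also shows that $u_\tau$ is $C^1$.

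#### Step 1: A lower bound for every guided run

Let $U=e^{u_0}$, so $U(0)=1$. We show that $D_cU$ is nonincreasing and log-convex for every answer $c$.

*Monotonicity.* By (4), $\partial_b\log U\le-\kappa/D_b$. Also $\partial_b\log D_b=\kappa/D_b$. For $c\neq b$,
$$\partial_b\log D_c=\frac1{D_c}\le\frac1{1+|Z|}\le\frac\kappa{D_b}.$$

*Log-convexity.* A $C^1$ function that is piecewise convex along every segment is convex. By symmetry, it suffices to work on the region $Z_1\ge\dots\ge Z_m$.

Put $Z_{m+1}=0$, $L_k=L(Z_k)$ and $A_k=k/(k+\theta)$. On this region each $L_k$ is affine in $Z$, and
$$L_1\ge\dots\ge L_{m+1}=1,\qquad L_k-L_{k+1}=(k+\theta)(Z_k-Z_{k+1}).$$
On the interval $(Z_{k+1},Z_k)$ we have $N=k$ and $L'=k+\theta$. So (3) yields
$$\log U=-\kappa\sum_{k=1}^mA_k\log\frac{L_k}{L_{k+1}}=-\sum_{k=1}^{m+1}w_k\log L_k,\tag{5}$$
where
$$w_k=\kappa(A_k-A_{k-1})=\frac{\kappa\theta}{(k+\theta)(k-1+\theta)}.$$

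Fix $j\le m+1$, and write $D_{m+1}=1+|Z|$. Then
$$D_j=L_j+\sum_{k<j}k(Z_k-Z_{k+1})=L_j+\sum_{k<j}A_k(L_k-L_{k+1})=\sum_{k\le j}\alpha_kL_k,$$
where $\alpha_k=A_k-A_{k-1}$ for $k<j$, and $\alpha_j=1-A_{j-1}=\theta/(j-1+\theta)$. The $\alpha_k$ are positive and sum to 1.

Define $\gamma_k=\alpha_k^2/w_k$ for $k\le j$. Then $\gamma_k=\alpha_k/\kappa$ for $k<j$, and $\gamma_j=\alpha_j(j+\theta)/\kappa$. Therefore
$$\sum_{k\le j}\gamma_k=\frac{1+\alpha_j(j-1+\theta)}\kappa=1.$$
Define also $\beta_k=\alpha_k(\alpha_k+2\sum_{l<k}\alpha_l)$. These sum to $(\sum_k\alpha_k)^2=1$. For $k<j$,
$$\beta_k=\alpha_k(A_k+A_{k-1})\ge\alpha_kA_1=\gamma_k.$$
Because the $L_k$ are nonincreasing in $k$,
$$D_j^2\;\ge\;\sum_{k\le j}\beta_kL_k^2\;=\;\sum_{k\le j}\gamma_kL_k^2+\sum_{k<j}(\beta_k-\gamma_k)(L_k^2-L_j^2)\;\ge\;\sum_{k\le j}\gamma_kL_k^2.$$

Now let primes denote derivatives along a line in the region. By (5), $(\log U)''=\sum_kw_k(L_k'/L_k)^2$. Cauchy–Schwarz gives
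$$(D_j')^2\le\Big(\sum_{k\le j}\gamma_kL_k^2\Big)\Big(\sum_{k\le j}w_k\frac{(L_k')^2}{L_k^2}\Big)\le D_j^2\,(\log U)''.$$
Since $(\log D_j)''=-(D_j'/D_j)^2$, the function $D_jU$ is log-convex. The same holds for $D_\star=D_{m+1}+\theta$, because $|D_\star'/D_\star|\le|D_{m+1}'/D_{m+1}|$.

Lemma 2 now applies with $f=D_cU$. Every guided run has accuracy at least
$$U(Z^0)\ge U(1,\dots,1)=(m+\kappa)^{-\kappa m/(m+\theta)}.$$

#### Step 2: A lower bound for the fresh rule

For $s\ge0$ let
$$F(s)=\frac{\Gamma(s+1)\Gamma(\kappa+1)}{\Gamma(s+\kappa+1)},\qquad\varphi(s)=(s+\kappa)^\kappa F(s).$$
We need two facts. Both use the series $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ for the derivative of the digamma function. It gives $\psi'(x)\ge1/x$ and $1/x^2\le-\psi''(x)\le2\psi'(x)/x$.

*(a) The function $\varphi$ is nonincreasing and log-convex.* Indeed,
$$(\log\varphi)'=\frac\theta{s+\kappa}-\int_{s+1}^{s+\kappa}\psi'\le0,\qquad(\log\varphi)''=-\frac\theta{(s+\kappa)^2}-\int_{s+1}^{s+\kappa}\psi''\ge0.$$

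*(b) The function $1/F$ is convex.* Put $x=s+1$ and $H=\psi(x+\kappa)-\psi(x)\ge1/x$. Then
$$F\cdot(1/F)''=H^2+\psi'(x+\kappa)-\psi'(x).$$
This vanishes at $\kappa=1$. Its derivative in $\kappa$ is $2H\psi'(x+\kappa)+\psi''(x+\kappa)\ge0$.

Define, using (3) for the second equality,
$$W(Z)=F(S_1)\exp\Big(-\kappa\int_1^\infty\frac{N(t)}{L(t)}\,dt\Big)=\kappa^{-\kappa}\varphi(S_1)\,e^{u_1(Z)}.$$
By (a) and the concavity of $S_1$, the function $W$ is log-convex and nonincreasing. It equals $F(|Z|)$ when all $Z_b\le1$, so $W(0)=1$. We verify the hypothesis of Lemma 2 for each kind of consensus.

*Consensus $\star$.* Here all $Z_b\le1$. Take
$$f=(\kappa+|Z|)F(|Z|)=\varphi(|Z|)(\kappa+|Z|)^{-\theta}.$$
It is convex and nonincreasing, and it equals $D_\star W$ at the current point. At any point, the bound $L(t)\ge\kappa+S_t$ for $t\ge1$ gives
$$W\ge F(S_1)\Big(\frac{\kappa+S_1}{\kappa+|Z|}\Big)^\kappa=\frac{\varphi(S_1)}{(\kappa+|Z|)^\kappa}\ge F(|Z|).$$
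Thus $f\le D_\star W$.

*Consensus $b$.* Here $Z_b\ge1$ and $Z_b$ is a largest coordinate. Fix arbitrary values of the other coordinates, with sum $y$, and view $W$ and $D_b=1+y+\kappa s$ as functions of $s=Z_b$.

For $s\ge1$, (4) shows that $D_bW$ is nonincreasing, and that it is constant once $s$ is a largest coordinate.

For $s<1$, (4) and (a) give
$$\partial_b\log W\le(\log\varphi)'(|Z|)-\frac\kappa{\kappa+|Z|}=(\log F)'(y+s).$$
Integrate this from $s$ to 1. Then apply (b) on $[y,y+1]$, using $F(y+1)/F(y)=(y+1)/(y+1+\kappa)$. We obtain
$$\frac{W(s)}{W(1)}\ge\frac{F(y+s)}{F(y+1)}\ge\frac{1+y+\kappa}{1+y+\kappa s}.$$
So $D_bW$ at $s$ is at least its value at 1.

It follows that $f=\lim_{s\to\infty}D_bW$ lies below $D_bW$ everywhere and equals it at the current point. Also $f=\lim_{s\to\infty}\kappa sW$ is a limit of convex nonincreasing functions of the other coordinates, so it is convex and nonincreasing.

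Lemma 2 gives accuracy at least $F(z)\ge F(m)=\prod_{k\le m}k/(k+\kappa)$.

#### Step 3: Matching models

Any finite nonincreasing sequence of odds vectors ending at 0 can be realized by a chain of states, which we call a *spine*. From odds $Z$, the model moves to the next spine state, with odds $Z'$, with probability $(1+|Z'|)/(1+|Z|)$. It commits irrevocably to answer $b$ with probability $(Z_b-Z_b')/(1+|Z|)$. The end of the spine has answer $\star$.

Under $\mathbb P^\star$, a run on the spine never leaves it. Let $\Pi\le1$ be the product of the ratios of Lemma 1 along the spine.

Fix a small rational $\epsilon>0$. Our spines start at odds $\bar Z\in(1,1+\epsilon]^m$. To make $\star$ the initial mode, choose numbers $z_b\in(1-\epsilon^2,1)$ and add a first step with the following unnormalized probabilities:

- enter the spine with weight $(1-\epsilon)(1+|\bar Z|)$;
- commit to $\star$ with weight $\epsilon$;
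- commit to $b$ with weight $z_b-(1-\epsilon)\bar Z_b>0$.

Then $q_b/p=z_b<1$. By Lemma 1, the accuracy is
$$\epsilon\,\mathrm{Acc}^\star+(1-\epsilon)\frac{\kappa+|\bar Z|}{\kappa+z}\,\Pi=\Pi+O(\epsilon).$$

*Fresh rule.* Give $\bar Z$ distinct coordinates, and at each step set the largest remaining one to 0. That answer is the unique consensus at that step. When $k$ coordinates remain, the ratio is $k/(k+\kappa)+O(\epsilon)$. Hence $\Pi\to F(m)$ as $\epsilon\to0$.

*Cached rule.* Let $\bar Z=(1+\epsilon,\dots,1+\epsilon)$, and put $\eta=(1+\epsilon)/n$ for a large integer $n$. Choose the $z_b$ so that all differences $q_b-q_{b'}$ with $b\ne b'$ are irrational. All later contributions to the tally along the spine will be rational, so wrong answers never tie.

Define the spine recursively until it reaches 0. Let $b$ be the wrong answer with the highest tally. If $Z_b$ is a largest coordinate, lower it by $\eta$. Otherwise keep $Z$ unchanged for one step. Each such wait ends, because the largest coordinates gain on the others at a fixed positive rate. So the construction ends after some finite number $J$ of steps.

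Now insert a wait at $\bar Z$ before these $J$ steps. This leaves the tally differences between wrong answers unchanged, while every wrong answer gains on $\star$. Make the wait long enough that each leads $\star$ by more than $J+1$. Then $\star$ is never the consensus during the final $J$ steps, and every coordinate that is lowered is the consensus at that moment.

The coordinates stay within $\eta$ of each other. Each lowering therefore contributes a ratio $1-\kappa\eta/D_b$, where $D_b=1+(1+\theta/m)|Z|+O(\eta)$. As $n\to\infty$,
$$\Pi\to\exp\Big(-\int_0^{m(1+\epsilon)}\frac{\kappa\,ds}{1+(1+\theta/m)s}\Big)=\big(1+(m+\theta)(1+\epsilon)\big)^{-\kappa m/(m+\theta)}.$$
Letting $\epsilon\to0$ matches Step 1.

#### Step 4: Comparison

Let $U_m=U(1,\dots,1)$ in dimension $m$, so $U_1=1/(1+\kappa)$. For $m\ge2$, raise the last coordinate from 0 to 1 while the others equal 1. Inequality (4) with $\tau=0$ is strict along the way, so $D_mU$ strictly decreases. This gives $(m+\kappa)U_m<mU_{m-1}$, and hence $U_m<F(m)$ by induction.

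Finally, as $\kappa\to\infty$ we have $U_m\sim\kappa^{-m}$ and $F(m)\sim m!\,\kappa^{-m}$. ∎

### A.5 Proof of Proposition 3

Let $\pi$ be the answer distribution, and let $\pi'$ be obtained by swapping its two most likely answers. Consider two models whose first block is the answer, drawn from $\pi$ or from $\pi'$, and whose later blocks are deterministic. The whole run is then a randomized function of the $M$ first-step candidates. Naming the mode tests $\pi$ against $\pi'$ from $M$ i.i.d. samples.

By Chernoff's theorem, the smallest possible sum of the two error probabilities is
$$\Big(\min_{s\in[0,1]}\sum_c\pi(c)^s\pi'(c)^{1-s}\Big)^{M+o(M)}.$$
By symmetry and convexity the minimum is at $s=1/2$, where the sum equals $\rho$.

For the upper bound, take any model. At step 1 the variables $f_n(b)-f_n(\star)$ are i.i.d., and each is an average over $K$ identically distributed votes. Jensen's inequality with $e^t=\sqrt{p/q_b}$ gives
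$$\mathbb E\,e^{t(f_n(b)-f_n(\star))}\le q_be^t+pe^{-t}+1-p-q_b=1-(\sqrt p-\sqrt{q_b})^2\le\rho.$$
Markov's inequality and a union bound give $\mathbb P(c_1\ne\star)\le m\rho^M$. When run on the same randomness, frozen ETS and ETS with the true reward agree whenever $c_1=\star$. ∎

### A.6 Proof of Proposition 4

Let $b$ be the selected approach. Let $T$ be the total number of votes for $\star$, minus the number of votes for $b$ in steps $2,\dots,I$.

If $T<0$, then $b$ beats $\star$. It also holds more than half of the at least $3MK$ later votes, while every other wrong answer has at most $MK$ votes. Hence $c_I=b$.

Each independently generated completion is correct with probability $0.4$, regardless of the approach and the past. Grouping votes by candidate writes $T/K$ as a sum of $IM$ independent variables in $[-1,1]$, with total mean $-0.2M(I-3)$. Hoeffding's inequality gives
$$\mathbb P(T\ge0)\le\exp\big(-M(I-3)^2/(50I)\big).$$

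Let $Y\sim\mathrm{Bin}(M,0.4)$ count the correct candidates at step $I$. When $c_I=b$, a correct candidate is selected with probability $Y/(Y+\kappa(M-Y))$. The expectation of this quantity is at most
$$0.4^M+\frac2\kappa\,\mathbb E\frac{Y}{M-Y+1}\le0.4^M+\frac2\kappa\cdot\frac{0.4}{0.6},$$
where the last step uses $\binom My\frac y{M-y+1}=\binom M{y-1}$. This proves the general bound.

For $M=15$, $K=3$ and $I=8$, the exact moment generating function at $t=0.11$ gives
$$\mathbb P(T\ge0)\le(0.6+0.4e^t)^{45}\,(0.4e^t+0.6e^{-t})^{270}\,(0.4e^{3t}+0.6e^{-3t})^{15}<0.083.$$
The remaining terms sum to less than $10^{-3}$ when $\lambda=0.1$. ∎
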